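# THE REALIZABILITY PROBLEM FOR ALL PAIRS FLOW IN DIRECTED NETWORKS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gomory and Hu characterized the matrices of pairwise maximum flow values of undirected networks, and showed that each is realized by a tree. We determine the complexity of the same realizability problem for directed networks with real capacities. If the network may contain only the $k$ given terminals, the problem is strongly NP-complete. If auxiliary nodes are allowed, it is EXPTIME-complete, even for matrices with entries in $\{0,1,3,4\}$, so it has no polynomial time algorithm. Some realizable matrices require $2^{\Omega(k)}$ nodes. Approximation does not restore small networks. For every $\varepsilon>0$ there is a $\delta>0$ such that, for infinitely many $k$, some acyclic network has pairwise flow values that no network with fewer than $2^{k^{1/2-\varepsilon}}$ nodes reproduces within a factor of $k^{\delta}$. The same bound follows for directed cut sparsifiers with arbitrary Steiner nodes.

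**Key words.** network flow, terminal capacity matrix, equivalent flow network, vertex sparsifier

**AMS subject classifications.** 90B10, 05C21, 68Q17

**1. Introduction.** A *network* $G$ is a finite directed graph with positive real capacities on its arcs. It has $k$ distinguished nodes, the *terminals*, and its other nodes are *auxiliary*. The *flow matrix* of $G$ lists the maximum flow value from $x$ to $y$ for each ordered pair of distinct terminals. If this matrix is $F$, we say that $G$ *realizes* $F$. A network on the same terminals with flow matrix $F'$ is *$\alpha$-equivalent* to $G$ if $F\le F'\le\alpha F$ entrywise.

For undirected networks these notions are completely understood. Gomory and Hu [GH] proved that a symmetric nonnegative matrix is realizable exactly when

$$F(x,z)\ge\min\{F(x,y),F(y,z)\}\quad\text{for all distinct }x,y,z. \tag{1}$$

It is then realized by a tree on the terminals, an *equivalent flow tree*. Gusfield [GU] showed that a few lines of code build such a tree from arbitrary minimum cuts. Thus undirected flow matrices are easy to recognize, and auxiliary nodes are never needed.

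The directed problem was taken up at once, under the name of *terminal capacity matrices* [TC], [M], [R], [K], [FF]. Condition (1) is still necessary, but it is no longer sufficient. For an example on six terminals, let $F$ be 2 on the pairs $sa, sb, a't, b't$, let it be 1 on $aa', bb', sa', sb', at, bt, st$, and let it be 0 elsewhere. This matrix satisfies (1). In any realization, the entries 2 force a minimum $(s,t)$ cut to separate $a,b$ from $a',b'$. Since $F(a,b')=0$, the flows from $a$ to $a'$ and from $b$ to $b'$ share no arc. So the cut has capacity at least 2, contradicting $F(s,t)=1$. We know of no earlier determination of the complexity of the directed problem, with or without auxiliary nodes.

It is known that trees cannot represent directed flows [B]; see also [CKK]. This leaves open whether some other small network can. Merging nodes as in [HKNR] gives an equivalent network with at most $2^{k(k-1)}$ nodes. For integer capacities, the methods of [KW] give size polynomial in the total capacity at the terminals.

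The lower bounds we know concern the more demanding task of preserving the minimum cut for *every* bipartition of the terminals. Doing this exactly can require $2^{\Omega(k)}$ nodes [KR], [KhR], because exponentially many values must be stored. There are also lower bounds for approximations obtained by contraction [CT]. A flow matrix has only $k(k-1)$ entries, so a dimension count of that kind cannot apply to it. In undirected networks, moreover, all terminal cuts can be preserved within a factor of $O(\log k/\log\log k)$ with no auxiliary nodes [MO].

In this paper we show that both halves of the Gomory–Hu theorem fail badly for directed networks. We first prove that realizability without auxiliary nodes is strongly NP-complete. We next prove that with auxiliary nodes it is EXPTIME-complete, and that $2^{\Omega(k)}$ nodes may be needed. Finally, we show that a lower bound of $2^{k^{\Omega(1)}}$ nodes holds, for infinitely many $k$, even when every flow value may be distorted by a small fixed power of $k$. The competing network is arbitrary: it need not be a subgraph or a contraction of the original.

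The last two results use the two devices of the example. Large entries force many flows through one cut, and zero entries control which flows may share an arc. Each arc of the cut thereby acquires a long word, which records the terminals that reach it. We then force the distribution of these words to be invariant, or partly invariant, under maps of our choice.

**2. Realization without auxiliary nodes.** An $(s,t)$ *cut* is a node set containing $s$ but not $t$. Its capacity is the total capacity of the arcs leaving it. Flows are always taken to be sums of weighted simple paths. Input matrices are rational, and reductions are polynomial time many-one reductions.

We use two facts throughout. First, $F(x,y)>0$ exactly when there is a path from $x$ to $y$. The second is immediate from the max-flow min-cut theorem.

LEMMA 1. *Let $X$ be a minimum $(s,t)$ cut in a network realizing $F$, and let $z$ be another terminal. If $F(s,z)>F(s,t)$, then $z\in X$. If $F(z,t)>F(s,t)$, then $z\notin X$.*

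Once the minimum cuts are chosen, realization is a linear problem.

LEMMA 2. *Suppose we are given $F$, a node set $V$ containing the terminals, and an $(x,y)$ cut $X_{xy}\subset V$ for each ordered pair of terminals. In time polynomial in $|V|$ and the length of $F$, we can find a network on $V$ that realizes $F$ and has each $X_{xy}$ as a minimum $(x,y)$ cut, or decide that there is none.*

*Proof.* Use a linear program with a nonnegative capacity variable for each ordered pair of nodes, and separate flow variables for each pair $(x,y)$ of terminals. Require that each flow respect the capacities and have value $F(x,y)$, and that $X_{xy}$ have capacity at most $F(x,y)$. □

The following construction shows that choosing the cuts is hard.

CONSTRUCTION SAT. The input is a formula with $m\ge2$ clauses of three literals each, where no clause contains complementary literals. The output is a matrix $F$.

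1. Create a *core* $K$ of $n=4m$ terminals: a *center* for each clause and a node for each occurrence of a literal. The *spoke* of an occurrence is the set consisting of its node and the center of its clause.
2. Create the following *probes* $(A,B,h)$:
   - $(\{x\},\,K-\{x\},\,n+1)$ for each $x\in K$;
   - $(\{x,y\},\,K-\{x,y\},\,2n)$ for each two nodes $x,y\in K$;
   - $(e,\,e',\,2n-2)$ for each two spokes $e,e'$ of complementary occurrences.
3. Add terminals $s_p$ and $t_p$ for each probe $p=(A,B,h)$. Set $F(s_p,t_p)=h$, and $F(s_p,t_q)=3n^2$ for $q\ne p$.
4. For $z\in K$, set $F(s_p,z)$ to $n+1$ if $z\notin A$, to $3n$ if $A=\{z\}$, and to $4n+1$ otherwise. Define $F(z,t_p)$ in the same way from $B$.
5. Set $F(x,y)=n+1$ for distinct $x,y\in K$. All other entries are 0.

**2.1. Correctness of Construction SAT.**

THEOREM 1. *Deciding whether a matrix is realized by a directed network without auxiliary nodes is NP-complete, even for integer entries at most $3k^2$.*

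*Proof.* For membership in NP, guess the cuts and apply Lemma 2.

Suppose the formula is satisfiable, and choose one true occurrence in each clause. Arrange the four nodes of each clause in a 4-cycle, with the chosen node opposite the center. Give capacity 2 to both directions of each cycle edge, and capacity 1 to every other ordered pair of $K$.

Each node now has in-capacity and out-capacity $n+1$. Every cut of the core with at least two nodes on each side has capacity at least $2(n-2)\ge n+1$. So all flow values within the core are $n+1$. Every two-node set has capacity at most $2n$. An unchosen spoke and its complement each have capacity $2n-2$. Complementary occurrences are not both chosen, so each probe has a set $X$ with $A\subseteq X\subseteq K-B$ and core capacity at most $h$.

For each probe $p$, add arcs of capacity $3n$ from $s_p$ to each node of $A$ and from each node of $B$ to $t_p$. This gives the entries of step 4. The flow from $s_p$ to $t_q$ is now at most $F(s_p,t_q)$, for all $p$ and $q$. Make up any difference with an arc from $s_p$ to $t_q$, which affects no other entry. The resulting network realizes $F$.

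Conversely, suppose a network without auxiliary nodes realizes $F$. By the zero entries, no arc enters any $s_p$ or leaves any $t_p$. Flows between core nodes therefore stay in the core. Since $h<3n$, Lemma 1 gives each probe a set $X$ with $A\subseteq X\subseteq K-B$ and core capacity at most $h$.

From now on consider only the capacities $c$ within the core. By the first kind of probe, each out-capacity is at most $n+1$. By step 5, each in-capacity and each out-capacity is at least $n+1$. The two totals agree, so all of these equal $n+1$. Putting $g(xy)=(c(x,y)+c(y,x))/2$, the capacity of any set $X$ is therefore $\sum_{x\in X,\,y\notin X}g(xy)$.

The second kind of probe gives $2(n+1)-2g(xy)\le2n$, so $g\ge1$ everywhere. Hence a set with at least three nodes on each side has capacity at least $3(n-3)$, which exceeds $2n-2$ because $n\ge8$. For a probe $(e,e',2n-2)$ we must then have $X=e$ or $X=K-e'$. So $g(e)\ge2$ or $g(e')\ge2$.

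The $n-1$ values of $g$ at a center sum to $n+1$, so at most two of them are 2 or more. Each clause thus has an occurrence whose spoke has $g<2$. No two such occurrences are complementary, and making them true satisfies the formula. □

**3. Realization with auxiliary nodes.** We begin with the upper bound, which uses the merging argument of [HKNR].

LEMMA 3. *A realizable matrix is realized by a network with at most $2^{k(k-1)}$ nodes, and realizability is in EXPTIME.*

*Proof.* Fix a minimum cut for each ordered pair of terminals, and merge nodes that lie in exactly the same cuts. No two terminals are merged. No flow value decreases and the chosen cuts survive, so the flow matrix is unchanged.

After adding isolated nodes, we may take the node set to be $\{0,1\}^{k(k-1)}$, with one cut for each coordinate. Try each of the at most $2^{k^3}$ placements of the terminals consistent with these cuts, and apply Lemma 2. □

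**3.1. Balanced colorings.** An instance of *balanced coloring* is an undirected graph $H$ together with pairs $(P_1,P'_1),\dots,(P_J,P'_J)$ of lists of vertices, where $P_j$ and $P'_j$ have equal length. For a coloring $\chi$ and a list $P$, let $\chi(P)$ be the corresponding list of colors. A *solution* is a random proper coloring $\chi$ of $H$, with colors in $\mathbb Z_3$, such that $\chi(P_j)$ and $\chi(P'_j)$ have the same distribution for every $j$. We write $\sim$ for equality in distribution.

We need the standard reduction from satisfiability to 3-coloring, applied to the clauses that describe the gates of a circuit.

LEMMA 4 [GJS]. *From a Boolean circuit of size $s$, inputs included, one can build in polynomial time a graph with $O(s)$ vertices and the following properties. It has adjacent vertices $\top$ and $\bot$, and a vertex for each input and for its negation. In every proper 3-coloring, each input and its negation receive the colors of $\top$ and $\bot$ in some order. The assignments read off from proper colorings are exactly the satisfying assignments.*

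Suppose we want a random satisfying assignment in which given lists of literals are equally distributed. By Lemma 4 this is an instance of balanced coloring: prefix $\top,\bot$ to each list. The next proof is a probabilistic version of the use of alternation for inclusion logic in [HKMV].

LEMMA 5. *Balanced coloring is EXPTIME-hard.*

*Proof.* Every language in EXPTIME is accepted by an alternating machine in polynomial space [CKS]. Fix an input, and encode configurations as bit strings of polynomial length that include a step counter. We may assume that each string is accepting, rejecting, existential, or universal. Those of the last two kinds have two successors, each with a larger counter. Malformed strings and strings with an exhausted counter are rejecting. Call a configuration *winning* if the machine accepts from it.

Let the circuit $\Phi(x,r,y)$, with $r$ a single bit, be true in exactly these cases:

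- $x$ is universal and $y$ is its successor number $r$;
- $x$ is existential and $y$ is one of its successors;
- $x$ is accepting and $y$ is the initial configuration.

We ask for a random satisfying assignment with $x\sim y$ and $(x,r)\sim(x,\neg r)$.

Suppose the initial configuration is winning. Fix a winning successor for each winning existential configuration. With $r$ an independent fair bit, the three rules define a Markov chain on the winning configurations. Drawing $x$ from a stationary distribution gives a solution.

Conversely, take a solution, and let $Z$ be the common support of $x$ and $y$. Each $x\in Z$ occurs with both values of $r$. So $Z$ contains both successors of each universal member and some successor of each existential member, and it has no rejecting member. By downward induction on the counter, every member is winning. A member with the largest counter must be accepting, so the initial configuration is in $Z$. □

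**3.2. From colorings to flow matrices.**

CONSTRUCTION COL. The input is an instance of balanced coloring. The output is a matrix $F$.

1. Let $P_0=P'_0$ be a list of all the vertices of $H$.
2. Create *stages* in four layers.
   - Layer 2 consists of $u_1$ and $u_2$.
   - Layer 3 consists of $w_0,\dots,w_J$.
   - Layer 1 has a stage $(u,a)$ for each $u\in\{u_1,u_2\}$ and each vertex $a$.
   - Layer 4 has a stage $(w_j,i)$ for each position $i$ of $P_j$.

   The stages of layers 1 and 4 are *outer*.
3. Create all the *links* $(u,a)\to u$, $\;u\to w_j$, and $w_j\to(w_j,i)$.
4. Give each stage $v$ a *source* $\sigma_v$, a *sink* $\tau_v$, and two further terminals $s_v,t_v$. Give each outer stage also a *colored* source $\sigma_{v,b}$ and a colored sink $\tau_{v,b}$ for each $b\in\mathbb Z_3$.
5. Let $A_v$ consist of the sources of $v$, and of $\sigma_{v'}$ for each link $v'\to v$. Let $B_v$ consist of the sinks of $v$, and of $\tau_{v'}$ for each link $v\to v'$.
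6. Define $F$ by the following rules.

   (a) Let $x\in A_v\cup\{s_v\}$ and $y\in B_v\cup\{t_v\}$ for some $v$. Then $F(x,y)$ is 3 if neither is colored, 0 if both are colored and their colors differ, and 1 otherwise.

   (b) For each link $v\to v'$, $F(\sigma_{v'},\tau_v)=0$.

   (c) $F(\sigma_{(u,a),b},\tau_{(w_j,i),b'})=0$ in two cases. The first is that $b\ne b'$ and $a$ is entry $i$ of $P_j$ (when $u=u_1$) or of $P'_j$ (when $u=u_2$). The second is that $b=b'$, $j=0$, and $a$ is adjacent in $H$ to entry $i$ of $P_0$.

   (d) Every other entry from a source or an $s_v$ to a sink or a $t_{v'}$ is 4. Also $F(s_v,\sigma)=4$ for $\sigma\in A_v$, and $F(\tau,t_v)=4$ for $\tau\in B_v$.

   (e) All remaining entries are 0.

Rules (a), (b) and (c) concern disjoint sets of pairs, and the value in (a) does not depend on $v$. The number of terminals is linear in the number of vertices plus the number and total length of the lists.

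**3.3. Correctness of Construction COL.**

LEMMA 6. *If the instance has a solution, then $F$ is realized by an acyclic network.*

*Proof.* Take a solution $\chi$ and add one independent uniform element of $\mathbb Z_3$ to all its colors. The result is still a solution, and the color of each vertex is now uniform.

Give each stage $v$ a distribution $\mu_v$. For $u_1$ and $u_2$ it is that of $\chi$, for $w_j$ it is that of $\chi(P_j)$, and for an outer stage it is uniform on $\mathbb Z_3$. Each link has a natural coupling of the distributions at its ends:

| link | coupling |
|---|---|
| $(u,a)\to u$ | $(\chi(a),\chi)$ |
| $u_1\to w_j$ | $(\chi,\chi(P_j))$ |
| $u_2\to w_j$ | $(\chi,\chi(P'_j))$ |
| $w_j\to(w_j,i)$ | $\chi(P_j)$ and its entry $i$ |

For each stage $v$ and each value $z$ in the support of $\mu_v$, create a *stage arc* $[v,z]$ of capacity $3\mu_v(z)$ between two new nodes. All other arcs have capacity 4, and are as follows.

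- For each link $v\to v'$ and each pair $(z,z')$ in the support of its coupling, join the head of $[v,z]$ to the tail of $[v',z']$.
- Join $\sigma_v$ to the tail of every arc of stage $v$, and the head of every such arc to $\tau_v$.
- Join $\sigma_{v,b}$ to the tail of $[v,b]$, and the head of $[v,b]$ to $\tau_{v,b}$.
- Join $x$ directly to $y$ whenever $F(x,y)=4$.

Finally, move all arcs leaving each terminal $x$ to a new node $x^\circ$, and add an arc of capacity 4 from $x$ to $x^\circ$. The network is acyclic.

The entries (d) are clearly correct. No arc enters an $s_v$ or leads from a $t_v$ to another terminal. A source is entered only from those $s_v$ for which it lies in $A_v$, and symmetrically for a sink. This gives (e).

A path from a source to a sink either uses their direct arc or follows links through stage arcs. This gives (b), since links lead to later layers. It also gives (c), since a path from layer 1 to layer 4 passes through one proper coloring in layer 2, and that coloring determines the colors at both ends.

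Now let $x,y,v$ be as in (a). A direct arc from $A_v\cup\{s_v\}$ to a sink or a $t_{v'}$ ends outside $B_v\cup\{t_v\}$, and that set cannot be reached from its end. So every path from $x$ to $y$ runs through stage arcs. It enters them at $v$ or a predecessor of $v$, and leaves them at $v$ or a successor of $v$. A stage of layer 1 has only one successor, and a stage of layer 4 has only one predecessor. Hence the path uses exactly one arc of stage $v$.

The arcs of stage $v$ have total capacity 3. If $x$ or $y$ has color $b$, the arc used must be $[v,b]$, which has capacity 1. So the values in (a) are upper bounds.

To attain them, route from $s_v$ through $\sigma_v$, and to $t_v$ through $\tau_v$. Join the couplings along the at most three stages involved into a Markov chain, and send three times the probability of each outcome along the corresponding path. This is a feasible flow of value 3. When a color $b$ is prescribed, keep only the paths through $[v,b]$, which have total weight 1. □

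LEMMA 7. *If a network with $N$ nodes realizes $F$, then the instance has a solution supported on at most $N$ colorings.*

*Proof.* For each stage $v$, fix a minimum $(s_v,t_v)$ cut, and let $E_v$ be the set of arcs leaving it. The cut has capacity 3. By Lemma 1 it contains $A_v$ and avoids $B_v$. A *random arc* of $E_v$ is one chosen with probability proportional to its capacity. Say that an arc $e$ *precedes* $e'$ if there is a path, possibly trivial, from the head of $e$ to the tail of $e'$.

A flow of value 3 from $\sigma_v$ to $\tau_v$ saturates $E_v$. So each arc of $E_v$ lies on a path from $\sigma_v$ to $\tau_v$.

If $v$ is outer, take a unit flow from $\sigma_{v,b}$ to $\tau_{v,b}$ for each $b$. By the zero entries in (a), these three flows share no arc. Each uses arcs of $E_v$ of total capacity at least 1. So each arc of $E_v$ lies on a path from $\sigma_{v,b}$ to $\tau_{v,b}$ for some $b$.

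For a link $v\to v'$, take a flow of value 3 from $\sigma_v$ to $\tau_{v'}$. It must cross both cuts, and both have capacity 3. So it saturates $E_v$ and $E_{v'}$, and each of its paths uses exactly one arc $e\in E_v$ and one arc $e'\in E_{v'}$. If $e'$ came before $e$ or were equal to it, there would be a path from $\sigma_{v'}$ to $\tau_v$, contrary to (b). Choosing a path with probability proportional to its weight, we obtain:

(∗) *For each link $v\to v'$, random arcs $e\in E_v$ and $e'\in E_{v'}$ can be coupled so that $e$ always precedes $e'$.*

Let $e\in E_u$, where $u\in\{u_1,u_2\}$, and let $a$ be a vertex. By (∗), some arc of $E_{(u,a)}$ precedes $e$. So some $\sigma_{(u,a),b}$ reaches the tail of $e$. Let $\chi^u_e(a)$ be the first such $b$ in a fixed order. For fixed $u$, the coloring $\chi^u_e$ depends only on the tail of $e$.

Similarly, for $e'\in E_{w_j}$ and each position $i$, the head of $e'$ reaches some $\tau_{(w_j,i),b}$. Choosing one such $b$ for each $i$ defines a list $y^j_{e'}$.

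Suppose $e$ precedes $e'$. By the first case of (c), $y^j_{e'}$ equals $\chi^{u}_e(P_j)$ if $u=u_1$, and equals $\chi^{u}_e(P'_j)$ if $u=u_2$. Every $e\in E_u$ precedes some arc of $E_{w_0}$, so the second case of (c) shows that $\chi^u_e$ is proper.

Let $\chi^1$ and $\chi^2$ be the colorings of random arcs of $E_{u_1}$ and $E_{u_2}$. Applying (∗) to the links $u_1\to w_j$ and $u_2\to w_j$ gives $\chi^1(P_j)\sim\chi^2(P'_j)$. For $j=0$ this says that $\chi^1\sim\chi^2$. Hence $\chi^1$ is a solution, and it takes at most $N$ values. □

THEOREM 2. *Deciding whether a matrix is realized by a directed network with real capacities, auxiliary nodes allowed, is EXPTIME-complete. This holds even for entries in $\{0,1,3,4\}$.*

*Proof.* Combine Lemmas 3, 5, 6 and 7. □

By the time hierarchy theorem, the problem has no polynomial time algorithm. Unless NP = EXPTIME, neither realizability nor its failure always has a short, efficiently checkable certificate.

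THEOREM 3. *For all large $k$ there is an acyclic network with $k$ terminals and flow values in $\{0,1,3,4\}$ such that every network with the same flow matrix has $2^{\Omega(k)}$ nodes.*

*Proof.* Apply Lemma 4 to a circuit of size $O(L)$ that tests $y\equiv x+1\pmod{2^L}$, and require $x\sim y$. A uniform $x$ gives a solution. In every solution the support of $x$ is closed under adding 1, so it has $2^L$ elements. Construction COL uses $O(L)$ terminals, and isolated terminals may be added. Now apply Lemmas 6 and 7. □

**4. Approximately equivalent networks.** The proof of Lemma 7 depends on exact saturation. When cuts have spare capacity, an arc may carry only a small part of a word. We deal with this by using the words of a locally testable code, so that a well used arc still determines a whole word.

LEMMA 8 [DELLM], [PK]. *There are constants $q$ and $\rho,\Delta,\kappa\in(0,1)$ such that, for infinitely many $L$, there is a linear code $C\subseteq\mathbb F_2^L$ with the following properties. It has dimension at least $\rho L$ and minimum distance at least $\Delta L$. There is a random set $I$ of at most $q$ positions such that, for every $f\in\mathbb F_2^L$,*
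$$\Pr\big[f|_I\notin C|_I\big]\ge\kappa\cdot\operatorname{dist}(f,C)/L .$$

Here $C|_I$ is the set of restrictions of codewords to $I$. Fix such a code.

DEFINITION. A *partial word* assigns bits to some of the $L$ positions. Two partial words are *compatible* if they agree wherever both are defined. A partial word *decodes to* $x\in C$ if it is defined and equal to $x$ in at least $(1-\Delta/4)L$ positions. A codeword is added to a partial word by adding it on the domain of the partial word.

If two compatible partial words decode to $x$ and $x'$, then $x$ and $x'$ differ in at most $\Delta L/2$ positions, so $x=x'$. In particular, decoding is unique. It also commutes with adding a codeword.

LEMMA 9. *Let $0<\beta\le1/2$ and $m=\lceil(L+2)/\beta\rceil$. There are sets $S_1,\dots,S_m$ of $O(\log(1/\beta))$ positions each with the following property. If a partial word $f$ is defined on $S_i$ and has $f|_{S_i}\in C|_{S_i}$ for at least $\beta m$ indices $i$, then $f$ decodes to a codeword.*

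*Proof.* Choose $r=O(\log(1/\beta))$ with $(1-\kappa\Delta/8)^r\le\beta/(2\mathrm e)$. Let each $S_i$, independently, be the union of $r$ independent copies of $I$ and $r$ independent uniform positions. Consider two kinds of events:

- for a full word $g$ at distance more than $\Delta L/8$ from $C$, the event $g|_{S_i}\in C|_{S_i}$;
- for a set $P$ that omits more than $\Delta L/8$ positions, the event $S_i\subseteq P$.

Each has probability at most $\beta/(2\mathrm e)$. For a fixed $g$ or $P$, the probability that the event occurs for at least $j=\lceil\beta m\rceil$ indices is at most
$$\binom mj\Big(\frac{\beta}{2\mathrm e}\Big)^j\le2^{-j}\le2^{-L-2}.$$
There are at most $2^{L+1}$ choices of $g$ or $P$. So we can fix the sets so that this happens for none of them.

Now let $f$ be as in the statement. Its domain omits at most $\Delta L/8$ positions, and its extension by zeros is within $\Delta L/8$ of a codeword. So $f$ decodes to that codeword. □

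CONSTRUCTION CODE. The input is $C$ and a number $\alpha\ge2$. The output is an acyclic network $G$. Arcs have capacity $\alpha+1$ except in step 2.

1. Put $\beta=1/(5\alpha)$ and $D=\lceil\rho L\rceil$, and take the sets of Lemma 9. Choose linearly independent codewords $b_j$ for $j\in\mathbb Z_D$. For $u,w\in\mathbb Z_D$, put $a_{uw}=b_{u+w}$.
2. For all $u,w\in\mathbb Z_D$ and $x\in C$, create a *left arc* $[u,x]$ and a *right arc* $[w,x]'$. Each has capacity $1/|C|$ and joins two new nodes.
3. For all $u,w,x$, join the head of $[u,x]$ to the tail of $[w,x+a_{uw}]'$.
4. For all $u,w,i$ and each $z\in C|_{S_i}$, create terminals $\sigma_{u,i,z}$ and $\tau_{w,i,z}$. For every codeword $x$ extending $z$, join $\sigma_{u,i,z}$ to the tail of $[u,x]$, and the head of $[w,x]'$ to $\tau_{w,i,z}$.
5. Create terminals $s_u$, $t_w$, $s$ and $t$. Join $s_u$ and $s$ to every $\sigma_{u,i,z}$. Join every $\tau_{w,i,z}$ to $t_w$ and to $t$.

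There are at most $L^2\alpha^c$ terminals, for an absolute constant $c$. The flow matrix $F$ of $G$ has three properties.

(i) $F(s_u,t)\le1$ and $F(s,t_w)\le1$.

(ii) $F(\sigma_{u,i,z},\tau_{w,i,z+a_{uw}})\ge 1/n_i$, where $n_i$ is the size of $C|_{S_i}$. This holds because, by linearity, $|C|/n_i$ codewords extend $z$.

(iii) If $F(\sigma_{u,i,z},\tau_{w,i',z'})>0$, then $z+a_{uw}$ and $z'$ are compatible.

**4.1. Correctness of Construction CODE.**

LEMMA 10. *If a network $G'$ with $N$ nodes is $\alpha$-equivalent to $G$, then $2DN^2\ge2^{\beta D}$.*

*Proof.* Merge any parallel arcs of $G'$. Properties (ii) and (iii) hold in $G'$ as well.

*Gates.* In $G'$, fix a minimum $(s_u,t)$ cut $X_u$ for each $u$, and a minimum $(s,t_w)$ cut $Y_w$ for each $w$. By (i), each has capacity at most $\alpha$. By Lemma 1, both $X_u$ and $Y_w$ contain every $\sigma_{u,i,z}$ and avoid every $\tau_{w,i,z}$.

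A *left gate* is a pair $(u,e)$ where $e$ is an arc leaving $X_u$. A *right gate* is a pair $(w,e)$ where $e$ leaves $Y_w$. The capacity $c(g)$ of a gate $g$ is that of its arc. There are at most $2DN^2$ gates, and their total capacity is at most $2D\alpha$.

*Paths.* For each $(u,w,i,z)$, fix a flow in $G'$ of value exactly $1/n_i$ as in (ii). Its paths have *type* $(u,w)$, *index* $i$, *initial word* $z$, and *final word* $z+a_{uw}$. All these paths together have weight $mD^2$. Property (iii) gives:

(∗∗) *Suppose the first node of one path reaches the last node of another. If they have the same $u$, their initial words are compatible. If they have the same $w$, their final words are compatible.*

Assign each path of type $(u,w)$ to one left gate $(u,e)$ and one right gate $(w,e')$ whose arcs it uses. Divide the paths assigned to a gate by type into $D$ classes, called its *ports*. Any two paths assigned to the same gate share an arc, so (∗∗) applies to them.

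Within one port of $g$, paths with the same index thus have the same initial word. They belong to a single flow, so they weigh at most $c(g)$ in total. A whole port therefore weighs at most $m\,c(g)$. Call a port *rich* if its paths have at least $\beta m$ different indices. A port that is not rich weighs at most $\beta m\,c(g)$.

*Codewords.* In a rich port of a left gate $g$, the initial words are pairwise compatible. By Lemma 9, their union decodes to a codeword. The unions from different rich ports of $g$ are compatible, so they decode to the same codeword $x(g)$. For a right gate with a rich port, define $x(g)$ in the same way from the final words.

Consider a path of type $(u,w)$ whose ports at its left gate $g$ and its right gate $g'$ are both rich. We claim that
$$x(g')=x(g)+a_{uw}. \tag{2}$$
The arcs of $g$ and $g'$ both lie on this path, in some order, and may coincide. In every case, the first node of each path in one of the two ports reaches the last node of each path in the other. All these paths have type $(u,w)$, so by (∗∗) the unions of the final words of the two ports are compatible. These unions decode to $x(g)+a_{uw}$ and to $x(g')$, which proves (2).

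*Pruning.* Discard every path that lies in a port that is not rich. The weight lost is at most
$$\sum_g D\beta m\,c(g)\le2\alpha\beta\, mD^2=\tfrac25\,mD^2 .$$
Next, while some gate has remaining paths in at least one but fewer than $\beta D$ of its ports, discard all its paths. This happens at most once for each gate $g$, and loses at most $\beta Dm\,c(g)$. So at most another $\frac25mD^2$ is lost, and some paths remain.

Let $Z$ be the set of codewords $x(g)$ of the gates that still have paths. The $D$ ports of a gate correspond to $D$ different vectors $b_j$. So by (2), each $x\in Z$ has $x+b_j\in Z$ for at least $\beta D$ values of $j$.

Extend the $b_j$ to a basis of $C$. In these coordinates, $Z$ induces a nonempty subgraph of a hypercube with minimum degree at least $\beta D$. A nonempty subgraph of a hypercube with minimum degree $d$ has at least $2^d$ vertices. To see this, split it along a coordinate that is not constant, note that both parts have minimum degree at least $d-1$, and use induction. Hence there are at least $2^{\beta D}$ gates. □

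THEOREM 4. *For every $\varepsilon>0$ there is a $\delta>0$ such that the following holds for infinitely many $k$. There is an acyclic network with $k$ terminals for which every $k^\delta$-equivalent network has at least $2^{k^{1/2-\varepsilon}}$ nodes.*

*Proof.* Choose $\eta\in(0,1)$ so small that $c\eta\le1/2$ and $(1-\eta)/(2+c\eta)>1/2-\varepsilon$. Apply Construction CODE with $L$ large and $\alpha=L^\eta$. Add isolated terminals until there are $k=\lceil L^{2+c\eta}\rceil$ of them.

With $\delta=\eta/3$ we have $k^\delta\le\alpha$. By Lemma 10, a $k^\delta$-equivalent network has $2^{\Omega(L^{1-\eta})}$ nodes. For large $L$ this exceeds $2^{k^{1/2-\varepsilon}}$. □

A *cut sparsifier of quality $\alpha$* for $G$ is a network on the same terminals, with any auxiliary (Steiner) nodes, with the following property. For every ordered bipartition of the terminals, its minimum cut capacity is between 1 and $\alpha$ times that of $G$. Each flow value is a minimum over such bipartitions, so a sparsifier of quality $\alpha$ is $\alpha$-equivalent to $G$.

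COROLLARY 1. *For the networks of Theorem 4, every cut sparsifier of quality $k^\delta$ has at least $2^{k^{1/2-\varepsilon}}$ nodes.*

**5. Additional comments and extensions.** (1) The algorithms of [GU] see the network only through an oracle that returns an arbitrary minimum cut and its value. Suppose every node of a directed network is a terminal. By Lemma 2, $k(k-1)$ calls to this oracle suffice to build a network with the same flow matrix in polynomial time. If the oracle returns only the values, no polynomial time algorithm builds such a network on the same nodes unless P = NP. Otherwise we could run it on the matrix of Construction SAT and check its output. In the undirected case the values alone suffice [GH].

(2) The exponent $\delta$ in Theorem 4 cannot be raised to 2. Given any nonnegative $F$ satisfying (1), put an arc of capacity $F(x,y)$ on each pair where this is positive. The flow from $x$ to $y$ is then at least $F(x,y)$. By (1), each arc leaving $\{x\}\cup\{z:F(x,z)>F(x,y)\}$ has capacity at most $F(x,y)$, and there are at most $k^2/4$ such arcs. So condition (1) characterizes directed flow matrices up to a factor of $k^2/4$, with no auxiliary nodes.

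(3) The proof of Theorem 2 uses fractional capacities, since the stage arcs carry probabilities. We make no claim of EXPTIME-hardness for realization with integer capacities. Theorem 1 does hold for integer capacities: the network built in its proof is integral, and an integral realization is itself a short certificate.

(4) Two gaps remain. The number of nodes needed for exact realization, in the worst case, lies between $2^{\Omega(k)}$ and $2^{k(k-1)}$. We also do not know the infimum of the exponents $\delta$ for which $k^\delta$-equivalent networks of polynomial size always exist. It is positive by Theorem 4, and at most 2 by comment (2).

**6. Conclusion.** For undirected networks, one inequality decides which flow matrices occur, and a tree realizes them. For directed networks, the same decision is NP-complete without auxiliary nodes and EXPTIME-complete with them. Moreover, no family of networks of polynomial size can take the place of the equivalent flow tree, even when an error factor of a small fixed power of $k$ is allowed.
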